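# HALVE: Almost-linear time for stochastic shortest-path problems that have a small solution graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov decision problem can be very large and still have a good solution that visits few states. We prove that this property makes the problem easy, even if the solution has loops that run for exponentially many steps. Consider an explicitly given stochastic shortest-path problem with $N$ transitions, nonzero probabilities at least $2^{-b}$, and costs in $[0,2^b]$. For every fixed $\eta>0$, we give a randomized algorithm that takes a bound $k$ and finds a solution costing at most $2^{-b}$ more than the best solution with at most $k$ transitions. It uses $O(N^{1+\eta}(2kb)^{O(1/\eta)})$ arithmetic operations and needs no heuristic. The solution it returns may have more than $k$ transitions. When the optimal solution is small, the algorithm gives LAO\* a cost revision step that is almost linear in the size of the explicit graph.

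*Keywords:* Heuristic search; Markov decision problems; Solution graphs; Expander decomposition

## 1. Introduction

Hansen and Zilberstein [16] extended heuristic search from paths and acyclic graphs to solutions with loops. At the end of their study of LAO\*, they ask which problems benefit from it, and they single out one necessary property: an optimal solution should visit only a small part of the state space. Their supply-chain example has 36,000 states, of which the optimal policy visits 680. They also report that exploring fewer states does not always save time, because cost revision may evaluate each state many thousands of times.

These observations lead to a basic question. *If a problem has a small solution, can it be solved with only a small amount of work per state?*

Without loops the answer is easy. If an acyclic solution has $k$ arcs, then $k$ sweeps of backups, started from infinite costs, attain its cost. Loops break this argument, because the size of a solution no longer bounds its duration by a polynomial. A single action that is repeated until it succeeds, with success probability $2^{-b}$, keeps value iteration busy for about $2^b$ sweeps. Linear programming avoids this dependence, but its known running times are at least quadratic in the number of states, however small the solution is.

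In this paper we answer the question positively. Take a problem with $N$ arcs, nonzero probabilities at least $2^{-b}$ and costs in $[0,2^b]$. Given $k$, our algorithm HALVE matches the best solution with at most $k$ arcs, up to an error of $2^{-b}$, in

$$O\big(N^{1+\eta}(2kb)^{O(1/\eta)}\big)$$

operations, for any fixed $\eta>0$. When $kb=N^{o(1)}$, the exponent of $N$ is arbitrarily close to one. No further assumption is made about the horizon, the mixing times, or the rest of the graph. To our knowledge, no subquadratic bound was known in this setting.

The algorithm keeps an upper bound on how often the unknown small solution uses each action. It halves these bounds whenever it can justify doing so, and meanwhile balances a flow by local corrections. The main difficulty is that, in a graph with loops, a nearly balanced flow can be far from every balanced flow. We show that this instability is itself evidence for halving a bound, and that enough of the evidence can be found by local work.

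Section 2 gives definitions and reviews earlier work. Section 3 presents the algorithm and its analysis. Section 4 applies it to LAO\* and to related problems. Section 5 discusses the strength and the limits of the bound.

## 2. Background

### 2.1. Solution graphs and circulations

A stochastic shortest-path problem has finitely many states, including a start state $s$ and a goal state $g\ne s$. Each action $a$ belongs to one nongoal state and has a cost $c_a\ge0$. Each possible outcome of $a$ is an *arc* $e\in a$ with probability $p_e>0$. The tail of the arc is the state that owns $a$, and its head is the successor state. We write $N$ for the number of arcs and ignore isolated states.

A *solution graph* is a set of states containing $s$, with one action chosen at each nongoal member. It must contain all successors of the chosen actions, and $g$ must be reachable from every member. Its *size* is its number of arcs. Its *cost* is the expected cost of reaching $g$ from $s$. We write $f^*(s)$ for the least cost of a solution graph, and $f_k(s)$ for the least cost of one with size at most $k$.

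For a function $v$ on states, put

$$\nabla_e v=v(\text{tail of }e)-v(\text{head of }e),\qquad (Av)_a=\sum_{e\in a}p_e\nabla_e v .$$

A nonnegative vector $x$ indexed by actions is a *flow*. It sends $x_e=x_ap_e$ along arc $e\in a$, and $A^Tx$ is the outflow minus the inflow at each state. A flow with $A^Tx=0$ is a *circulation*. If we add a *return action* from $g$ to $s$, then the expected action counts of a solution graph, together with one unit on the return action, form a circulation.

### 2.2. Earlier work

*Dynamic programming and linear programming.* Consider a problem with $n$ states, $m$ actions and discount factor $\beta$. Up to logarithmic factors, value iteration takes time $N/(1-\beta)$, and the variance-reduced method of Jin et al. [18] takes time $N+m/(1-\beta)^2$. A single policy can be evaluated in nearly linear time [1,10], but policy iteration can require exponentially many evaluations [14]. Interior point methods depend only logarithmically on the horizon. They take time $\tilde O(mn+n^{2.5})$ [7], or the time of multiplying $m\times m$ matrices [11,21]. None of these bounds improves when the solution is small.

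*Heuristic search.* RTDP [2], LAO\* [16] and their successors [6,19] can exploit a small solution when the heuristic is accurate. They aim to reduce the part of the graph that is examined. Our result concerns the work needed on the part that is examined.

*Sources of the techniques.* Halving upper bounds with dual certificates is due to Chubanov [8], and our outer loop is Clarkson's reweighting method [9]. Balancing a flow over a hierarchy of expanders follows work on congestion approximators [15,20], and is related to state aggregation [4]. Removing a few edges to simplify a graph is central to the shortest-path algorithm of Bernstein et al. [3]. Our truncation estimates adapt a standard technique for elliptic equations [5], and our coloring by primes comes from group testing [13]. The main new ingredients are the probes of Section 3.1 and the stability theorem they yield.

We use two published algorithms.

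**Fact A** (Hua, Kyng, Probst Gutenberg and Wu [17]). *There are a function $\gamma(M)=M^{o(1)}$ and an algorithm with the following property. It is given $\phi\in(0,1)$ and an undirected multigraph with $M$ edges, self-loops allowed, that undergoes edge deletions. It explicitly maintains a partition of the vertices that is only ever refined, and each part induces a graph of conductance at least $\phi$. Over the whole sequence, at most $\phi\gamma M$ edges ever join different parts, and the time is at most $\gamma M/\phi^2$. This holds with high probability, even if deletions depend on earlier output.*

**Fact B** (Ahmadinejad, Jambulapati, Saberi and Sidford [1, Theorem 2]). *Let $P\ge0$ have dimension and number of nonzero entries at most $M$, and spectral radius below one. Suppose the row and column sums of $(I-P)^{-1}$ are at most $Y$. Given $c$, one can find $V$ with $\|c-(I-P)V\|_2\le\xi\|c\|_2$, with high probability, in $M^{1+o(1)}\log^{O(1)}(Y/\xi)$ operations.*

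Throughout, arithmetic operations and comparisons have unit cost.

## 3. HALVE

**Theorem 1.** *Fix $\eta\in(0,1)$. Suppose we are given positive integers $k,b$ and a stochastic shortest-path problem with $N$ arcs such that:*

1. *every arc has probability at least $2^{-b}$, and every cost lies in $[0,2^b]$;*
2. *some solution graph has size at most $k$.*

*Then, with high probability, HALVE returns a solution graph of cost at most $f_k(s)+2^{-b}$ using $O_\eta\big(N^{1+\eta}(2kb)^{O(1/\eta)}\big)$ operations.*

### 3.1. The algorithm

*Preprocessing.* By decreasing $k$, increasing $b$ and adding unreachable states, we may assume that $\log N=O(b)$ and $kb\le N$. These changes are absorbed by the stated bound.

We replace each action that has more than two outcomes by a chain of two-outcome actions through new states. The added actions cost nothing, and all probabilities remain at least $2^{-b}$. We add the return action and increase $k$ by one. Let $K$ be the set of actions of a best small solution, including the return action, so that $|K|\le k$. Let $x^*$ be its circulation, and put $L=kb$. Then

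$$2^{-L}\le x^*_a\le 2^L\qquad(a\in K).\tag{1}$$

Indeed, each state of this solution is reached from $s$, and reaches $g$, along a simple path of probability at least $2^{-L}$.

Put $\varepsilon=2^{-b}/4$ and add $\nu=\varepsilon/(k2^L)$ to the cost of each action other than the return action. Let $F^*$ be the resulting cost of the solution $K$. It exceeds the original cost by at most $\varepsilon$.

HALVE performs a binary search on a threshold $F$. The return action is given cost $-F$, so that $c^Tx^*\le0$ exactly when $F\ge F^*$. Each threshold is tested by a sequence of *trials*. A trial may contain several copies of an action, which it treats as distinct actions. We write $m$ for the number of actions in a trial. It will always be $O(N)$.

*Capacities.* Each action has a capacity $u_a$, initially $2^L$, and each of its arcs has capacity $u_e=u_ap_e$. An action can leave a trial in two ways. It is *retired* when its capacity falls below $2^{-L}$, and it can be *dropped* to simplify the graph. Retirement will be safe. Dropping can destroy $K$, and we will show that it is rare. The remaining actions and their arcs are *live*, and all sums range over these.

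*Clusters.* Each arc present at the start of the trial has two *ports*, one at each end. Ports remain after their arc is removed. For a set $D$ of states, $\operatorname{vol}D$ is its number of ports, and $\sum_{o\in D}v(o)$ sums $v$ over those ports. The total volume is at most $4m$.

For each integer *level* $\ell$ from $-L-b$ to $L+1$, let $G_\ell$ be the undirected graph of live arcs with $u_e\ge2^\ell$. We run Fact A on each $G_\ell$, after giving each state one permanent self-loop per port. If an arc of $G_\ell$ joins two parts, its action is dropped.

When no such arc remains, the parts are exactly the connected components of $G_\ell$. We call them the *clusters* of level $\ell$, and write $\ell(C)$ for the level of $C$. Clusters at different levels are regarded as different even if they contain the same states. The lowest-level clusters are *roots*. Every other cluster lies in a *parent* one level lower. At the highest level the clusters are single states. Three properties follow.

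- Every live arc crossing the boundary of $C$ has capacity less than $2^{\ell(C)}$.
- For $X\subset C$, at least $\phi\min\{\operatorname{vol}X,\operatorname{vol}(C\setminus X)\}$ arcs of $G_{\ell(C)}$ join $X$ to $C\setminus X$.
- The diameter of $C$ in $G_{\ell(C)}$ is $O(\phi^{-1}\log m)$, because balls grow by a factor $1+\phi$ until they contain more than half its volume.

*Names and samples.* A new cluster $C$ receives an unused integer *name* and a *sample* $S_C$ of its ports. The sample is arbitrary, except that its size is the largest power of two not exceeding $\operatorname{vol}C$.

When $C$ splits, at most one piece has volume at least $|S_C|$. That piece inherits the name, and replaces the sample ports it has lost by other ports of its own. All other pieces are new clusters. Thus we always have $|S_C|\le\operatorname{vol}C<2|S_C|$. We write $\bar v_C$ for the mean of $v$ over $S_C$.

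Each time a port enters a new cluster, the sample size of its cluster at that level at least halves. So the volumes of all new clusters, measured at their creation, sum to at most

$$U=O(mL\log m).\tag{2}$$

The number of names and the number of sample replacements are also at most $U$.

*Probes.* Fix a positive integer $H$, and let $Q\ge2$ be the least power of two with $Q^H>4m$. The *generation* of $C$ is $\lfloor\log_Q\operatorname{vol}C\rfloor$. It lies in $\{0,\dots,H-1\}$ and does not change while $C$ keeps its name.

If a cluster $D$ has the same generation as its parent $P$, it has a *probe*, the linear functional

$$t_D(v)=2^{\ell(D)}|S_D|\,(\bar v_D-\bar v_P).$$

One can think of it as an artificial demand for flow from $D$ to $P$.

Let $\sigma$ be $Q$ times the number of levels, and let $d=2\sigma\lceil\log_2U\rceil$. A probe of generation $j$ receives $d$ *colors*, namely the triples $(j,\,p,\,\text{name of }D\bmod p)$ for the first $d$ primes $p$. The number of possible colors is $q=O(Hd^3)$. Two names agree modulo at most $\log_2U$ primes. Hence:

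$$\text{in any set of at most }\sigma\text{ probes, each has at least }d/2\text{ colors that the others lack.}\tag{3}$$

For a color $\alpha$, let $t^\alpha$ be the sum of the probes with that color. We identify $t^\alpha$ with its vector of coefficients.

*Potentials.* A trial maintains a number $\lambda>0$, a function $y$ on states, and a further function $w^\alpha$ for each color. The function $y$ serves to balance a flow. Define

$$z_a=u_a\big((Ay)_a-\lambda c_a\big),\qquad \Phi=\sum_a\psi(z_a),\qquad x_a=u_a\psi'(z_a),$$

where $\psi(z)=1/(1-z)$ for $z\le0$ and $\psi(z)=1+z+z^2$ for $z\ge0$. The function $\psi$ is positive and increasing, and $0<\psi''\le2$. The gradient of $\Phi$ with respect to $y$ is the *residual* $r=A^Tx$.

The functions $w^\alpha$ serve to route the probes. Let $\zeta_a\in\mathbb R^q$ have coordinates $\zeta_a^\alpha=u_a(Aw^\alpha)_a$, and define

$$\chi(\zeta)=\max_{\rho}\Big[\langle\rho,\zeta\rangle-\tfrac12\|\rho\|_1^2-\tfrac12\|\rho\|_2^2\Big],\qquad \Psi=\sum_a\chi(\zeta_a)-\sum_\alpha t^\alpha(w^\alpha).$$

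The function $\chi$ is the conjugate of a 1-strongly convex function. Its gradient is therefore the maximizer $\rho$ and is 1-Lipschitz. Scaling $\rho$, and trying vectors with one nonzero coordinate, gives

$$\chi(\zeta/2)=\chi(\zeta)/4,\qquad \|\rho\|_1\le\|\zeta\|_\infty,\qquad \chi(\zeta)\ge\|\zeta\|_\infty^2/4.\tag{4}$$

The maximizer satisfies $\rho^\alpha=\operatorname{sign}(\zeta^\alpha)(|\zeta^\alpha|-\|\rho\|_1)_+$, so it can be found by sorting. Write $\rho_a$ for the maximizer at $\zeta_a$. The gradient of $\Psi$ with respect to $w^\alpha$ is the residual $r^\alpha$ defined by

$$\langle r^\alpha,v\rangle=\sum_au_a\rho^\alpha_a(Av)_a-t^\alpha(v).\tag{5}$$

Every residual sums to zero on each root. Writing $r(D)$ for the sum of $r$ over the states of $D$, we measure residuals by

$$\|r\|_*=\max_{\text{clusters }D}\frac{|r(D)|}{2^{\ell(D)}\operatorname{vol}D}.$$

A *step* for a function with residual $r$ chooses a cluster $D$ for which this ratio exceeds a tolerance $\delta$. It then subtracts $(\delta/8)2^{-\ell(D)}\operatorname{sign}r(D)$ from the function on all of $D$.

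**Table 1.** Cleanup

> Apply the first applicable rule until neither applies. Then update the names, samples and probes.
>
> 1. *Drop* an action $a$ if $z_a>B$, or $\|\zeta_a\|_\infty>dB$, or one of its arcs belongs to some $G_\ell$ and joins two parts at that level.
> 2. *Halve* $u_a$ if $z_a<-2kB$, or $u_e|\nabla_ew^\alpha|>2kdB$ for some $e\in a$ and some color $\alpha$. Retire $a$ if now $u_a<2^{-L}$.

**Table 2.** A trial

> 1. Set $y=0$, all $w^\alpha=0$, and $\lambda=2^{-L}/\max_a|c_a|$. Perform cleanup.
> 2. While $y$ or some $w^\alpha$ admits a step, take the step and perform cleanup.
> 3. If $\Phi<2m$ and $\lambda<2^{L+1}Tm/\varepsilon$, double both $y$ and $\lambda$, perform cleanup, and go to 2.
> 4. If no copy of the return action is live, report failure. Otherwise extract a solution graph as in Lemma 7.

A trial is *stable* whenever it leaves line 2. All residuals then have norm at most $\delta$.

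*Parameters.* Let $\gamma=m^{o(1)}$ be the factor from Fact A. For sufficiently large absolute constants $C_1,C_2,C_3$, chosen in that order, put

$$\phi=\frac1{C_1\gamma L^2},\quad B=\frac{C_2L^4}{\phi},\quad T=(1+2kB)^2,\quad \Gamma=\frac{C_3L^2T^2B}{\phi^3},\quad \kappa=4(2\Gamma)^H,\quad \delta=\frac{\phi}{96q\kappa T}.$$

After every cleanup we have $-2kB\le z_a\le B$, and so

$$u_a/T\le x_a\le Tu_a.\tag{6}$$

### 3.2. Admissibility

We begin with an inequality that is used both to justify halving and to prove stability.

**Lemma 1.** *Let $x$ be a flow and $v$ a function on states. Let $\theta:\mathbb R\to[-\tau,\tau]$ be nondecreasing and 1-Lipschitz, with antiderivative $\Theta$. Then*

$$\frac12\sum_ex_e\big(\nabla_e\theta(v)\big)^2\le\tau\sum_ax_a|(Av)_a|-\langle A^Tx,\Theta(v)\rangle.\tag{7}$$

*If $x$ is a circulation, every arc $e$ satisfies*

$$x_e|\nabla_ev|\le\sum_ax_a|(Av)_a|.\tag{8}$$

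**Proof.** Since $\Theta$ is convex with a 1-Lipschitz derivative, an arc $e$ with tail $i$ satisfies

$$\tfrac12\big(\nabla_e\theta(v)\big)^2\le\theta(v(i))\,\nabla_ev-\nabla_e\Theta(v).$$

Multiplying by $x_e$ and summing gives (7).

For (8), let $\theta$ clip its argument to the interval between the two endpoint values of $e$ and then subtract the midpoint. Then $\tau=|\nabla_ev|/2$. Keep only the term of $e$ on the left of (7). □

**Lemma 2.** *Suppose $F\ge F^*$ and each action of $K$ has a copy that is never dropped during the trial. Then none of these copies is retired.*

**Proof.** Place $x^*$ on these copies. We show by induction that $u_a\ge x^*_a$ for each of them. By (1), this holds initially and rules out retirement.

When rule 2 is applied, rule 1 is not applicable. So every live action has $z_a\le B$ and $\|\zeta_a\|_\infty\le dB$. Now

$$\sum_{a\in K}\frac{x^*_a}{u_a}z_a=-\lambda c^Tx^*\ge0.$$

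Each of the at most $k$ terms is at most $B$, so each is at least $-kB$. Thus $z_a<-2kB$ implies $x^*_a<u_a/2$.

Similarly, (8) gives

$$x^*_e|\nabla_ew^\alpha|\le\sum_{a\in K}|\zeta^\alpha_a|\le kdB.$$

Thus $u_e|\nabla_ew^\alpha|>2kdB$ implies $x^*_e<u_e/2$. In both cases halving preserves the invariant. □

### 3.3. The work done in a trial

Let $m_0$ be the number of actions before any are copied, and put $R=k\lceil\log_2(4m_0)\rceil=O(L)$.

**Lemma 3.** *Lines 1–3 of a trial drop at most $m/R$ actions and take $m\,(qL\gamma/\delta)^{O(1)}$ operations.*

**Proof.** We first bound the gain from a step. A step on $D$ changes $z_a$ or $\zeta_a$ only if an arc of $a$ crosses the boundary of $D$. There are at most $\operatorname{vol}D$ such actions. Each change is at most $\delta/4$, since an action has at most two arcs and crossing arcs have capacity below $2^{\ell(D)}$. By the smoothness of $\psi$ and $\chi$, the relevant potential falls by at least

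$$\frac{\delta^2}{8}\operatorname{vol}D-\frac{\delta^2}{16}\operatorname{vol}D=\frac{\delta^2}{16}\operatorname{vol}D.\tag{9}$$

*The potential $\Phi$.* It is nonnegative and starts at no more than $3m$. There are $O(mL)$ halvings, and each raises it by at most one. There are $O(L)$ doublings in line 3, and each raises it by at most $6m$, because $\psi(2z)\le4\psi(z)$. Nothing else raises it. Its total decrease is therefore $O(mL)$. Dropping an action with $z_a>B$ lowers it by at least $B^2$, so there are $O(mL/B^2)$ such drops.

*The potential $\Psi$.* It starts at zero. By (4), only a change of probes can raise it.

After a cleanup, and also after one further step, every live arc has $u_e|\nabla_ew^\alpha|\le3kdB$. By the diameter bound, $w^\alpha$ then varies by at most $\Omega\,2^{-\ell}$ on each cluster of level $\ell$, where

$$\Omega=O(kdB\,\phi^{-1}\log m).$$

This remains true during the next cleanup, because clusters only shrink and $w^\alpha$ stays fixed. So creating or removing $t_D$ changes $t^\alpha(w^\alpha)$ by $O(\Omega|S_D|)$ for each of its $d$ colors.

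A probe is created only when $D$ or its parent is new. By (2), the sizes $|S_D|$ of all probes ever created sum to at most $2U$. Replacing one port of $S_C$ changes $t_C(w^\alpha)$ by $O(\Omega)$. It changes the probe of a child $D$ by $O(\Omega|S_D|/|S_C|)$, and these changes sum to $O(\Omega)$ over the children.

Hence the total rise of $\Psi$ is $O(d\Omega U)$. The same estimates give $\Psi\ge-O(d\Omega U)$ at all times. Its total decrease is therefore

$$O(d\Omega U)=O(md^2BL^3/\phi).$$

By (4), dropping an action with $\|\zeta_a\|_\infty>dB$ lowers $\Psi$ by at least $d^2B^2/4$. There are thus $O(mL^3/(\phi B))$ such drops.

*Counting.* Fact A causes $O(L\phi\gamma m)$ drops over all levels. With our choices of $\phi$ and $B$, each of the three counts is at most $m/(3R)$.

For the running time, we store each residual's sum on every cluster, with lists of the available steps and applicable rules. A change to one action affects at most three states, each lying in $O(L)$ clusters. So a step on $D$ costs $(qL)^{O(1)}\operatorname{vol}D$, and a halving or removal costs $(qL)^{O(1)}$. By (9), the volumes of all steps sum to $O(md^2BL^3/(\phi\delta^2))$.

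A probe $t_D$ has at most $2Q|S_D|$ coefficients, and a sample replacement affects at most $Q+1$ probes. By (2), maintaining clusters and probes costs $U(qL)^{O(1)}$. Fact A costs $O(L\gamma m/\phi^2)$. Since $B$ and $1/\phi$ are at most $1/\delta$, the bound follows. □

### 3.4. Stability

For a function $v$ on states, define its *variation* and its *drift* by

$$\mathrm{TV}(v)=\sum_eu_e|\nabla_ev|,\qquad Z(v)=\sum_au_a|(Av)_a|.$$

Always $Z\le\mathrm{TV}$. A function can have large variation and almost no drift, because the outcomes of an action can cancel in expectation. Such functions are the obstruction to repairing a nearly balanced flow. The next theorem shows that the trial has removed them.

**Theorem 2.** *When a trial is stable, every function $v$ satisfies $\mathrm{TV}(v)\le\kappa Z(v)$.*

We assume stability throughout this subsection. Let $C$ be a cluster of level $\ell$, and let $\mu$ be a median of $v$ over its ports. Expansion gives the two standard inequalities

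$$\phi\sum_{o\in C}|v(o)-\mu|\le\sum_{e\in G_\ell[C]}|\nabla_ev|,\qquad \frac{\phi^2}{2}\sum_{o\in C}(v(o)-\mu)^2\le\sum_{e\in G_\ell[C]}(\nabla_ev)^2.\tag{10}$$

The first follows by integrating over the level sets of $v$. The second is Cheeger's inequality. It follows by applying the first to $(v-\mu)_+^2$ and $(\mu-v)_+^2$ and using Cauchy–Schwarz.

Fix $v$, and write $Z$ and $\mathrm{TV}$ for $Z(v)$ and $\mathrm{TV}(v)$. For $0\le j\le H$, define

$$W_j=\sum_{C}2^{\ell(C)}\sum_{o\in C}|v(o)-\bar v_C|,\qquad J_j=\sum_{D}2^{\ell(D)}\operatorname{vol}D\;|\bar v_D-\bar v_{\text{parent of }D}|.$$

Both sums range over clusters of generation at least $j$, and the second omits roots. Note that $W_H=0$. We will bound $J_j$ in terms of $W_{j+1}$ using the probes, and $W_j$ in terms of $J_j$ using the flow.

**Lemma 4.** *We have $\mathrm{TV}\le2W_0$. If $r$ is any vector that sums to zero on each root, then*

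$$|\langle r,v\rangle|\le\frac{24}{\phi}\,\|r\|_*\,\mathrm{TV}(v).\tag{11}$$

**Proof.** An arc $e$ lies inside a cluster $C$ of level $\lfloor\log_2u_e\rfloor$. If $o,o'$ are its ports, then

$$u_e|\nabla_ev|\le2\cdot2^{\ell(C)}\big(|v(o)-\bar v_C|+|v(o')-\bar v_C|\big).\tag{12}$$

Summing gives the first claim.

Since $S_C$ contains at least half the ports of $C$, replacing a median by $\bar v_C$ increases the sum of absolute deviations by a factor of at most three. Also, the values $2^\ell\le u_e$ sum to at most $2u_e$. So (10) gives $W_0\le6\,\mathrm{TV}/\phi$.

For a cluster $D$ with parent $P$,

$$2^{\ell(D)}\operatorname{vol}D\;|\bar v_D-\bar v_P|\le4\cdot2^{\ell(P)}\sum_{o\in D}|v(o)-\bar v_P|.\tag{13}$$

Hence $J_0\le4W_0$.

Finally, $v$ is the sum of the functions $(\bar v_D-\bar v_P)\mathbf 1_D$ over all nonroot clusters, plus a function that is constant on each root. Therefore $|\langle r,v\rangle|\le\|r\|_*J_0$. □

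**Lemma 5.** *For $j<H$, we have $J_j\le O(B)\,(Z+W_{j+1}+q\delta\,\mathrm{TV})$.*

**Proof.** By (13), the clusters whose parents have generation above $j$ contribute at most $4W_{j+1}$ to $J_j$. Every other contributing cluster $D$ has a probe of generation $j$, and contributes at most $2|t_D(v)|$. It remains to bound the sum of these probe values.

Call a cluster of generation $j$ a *host* if it is a root or its parent has a higher generation. Hosts are disjoint. Each probe of generation $j$ is supported in one host. A host contains fewer than $Q$ clusters of generation $j$ at each level, so it supports at most $\sigma$ such probes.

For a host $C$ with parent $P$, put $v^C=(v-\bar v_P)\mathbf 1_C$. For a root host, put $v^C=v\mathbf 1_C$. We claim that

$$\sum_CZ(v^C)\le Z+4W_{j+1},\qquad \sum_C\mathrm{TV}(v^C)\le\mathrm{TV}+2W_{j+1}.\tag{14}$$

To see this, consider the arcs that cross the boundary of a host $C$. Such an arc has $u_e<2\cdot2^{\ell(P)}$ and $|\nabla_ev^C|=|v(o)-\bar v_P|$, where $o$ is its port in $C$. So the quantities $u_e|\nabla_ev^C|$ sum to at most $2W_{j+1}$ over all hosts and their boundary arcs.

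For such an arc, the cluster used in (12) contains $P$ and thus has generation above $j$. So the quantities $u_e|\nabla_ev|$ also sum to at most $2W_{j+1}$ over the boundary arcs. On arcs inside $C$ we have $\nabla_ev^C=\nabla_ev$, and each action is owned by a state of at most one host. The triangle inequality now gives (14).

A probe of generation $j$ satisfies $t_D(v^C)=t_D(v)$ if it is supported in $C$, and $t_D(v^C)=0$ otherwise. Let $\alpha$ range over the colors of generation $j$. By (3), and then by (5) and (11),

$$\frac d2\sum_{t_D\text{ in }C}|t_D(v)|\le\sum_\alpha|t^\alpha(v^C)|\le\sum_a\|\rho_a\|_1\,u_a|(Av^C)_a|+\frac{24q\delta}{\phi}\mathrm{TV}(v^C).$$

By (4) and rule 1, $\|\rho_a\|_1\le dB$. Divide by $d/2$, sum over the hosts, and apply (14). Since $q\delta\le1$ and $1/\phi\le B$, the lemma follows. □

The factor $d$ has cancelled, so the loss in Lemma 5 does not depend on $Q$. A loss of $Q$ in each generation would have multiplied to more than $m$.

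**Lemma 6.** *For $j<H$, we have $W_j\le O(L^2T^2/\phi^3)\,(Z+J_j+\delta\,\mathrm{TV})$.*

**Proof.** Call a cluster *large* if its generation is at least $j$. Ancestors of large clusters are large. Fix a level $\ell$.

*Centering.* For a state $i$, find the large cluster containing $i$ whose level is highest subject to being at most $\ell$. Let $\hat v(i)$ be the sample mean of $v$ on that cluster, or zero if there is none.

Apart from a function that is constant on roots, $\hat v$ is the sum of $(\bar v_D-\bar v_P)\mathbf 1_D$ over the large nonroot clusters $D$ of level at most $\ell$. Since $\mathrm{TV}(\mathbf 1_D)\le2^{\ell(D)}\operatorname{vol}D$, we have $\mathrm{TV}(\hat v)\le J_j$. So $v'=v-\hat v$ satisfies

$$Z(v')\le Z+J_j,\qquad \mathrm{TV}(v')\le\mathrm{TV}+J_j.\tag{15}$$

On each large cluster $C$ of level $\ell$ we have $v'=v-\bar v_C$. For the rest of the proof, $C$ ranges over these clusters.

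*One threshold.* For $\tau>0$ and either sign, define

$$n^\pm_C(\tau)=\min\big\{\#\{o\in C:\pm v'(o)\le\tau\},\ \#\{o\in C:\pm v'(o)\ge2\tau\}\big\}.$$

Apply (7) to the flow $x$ of the trial and the function $\pm v'$, with $\theta(t)=\min\{(t-\tau)_+,\tau\}$.

Within $C$, the function $\theta(\pm v')$ equals $0$ on at least $n^\pm_C(\tau)$ ports and equals $\tau$ on at least that many. So at least that many ports are at distance $\tau/2$ or more from its median. By (6), arcs of $G_\ell$ have $x_e\ge2^\ell/T$. The second inequality of (10) therefore shows that the left side of (7) is at least

$$\frac{2^\ell}{2T}\cdot\frac{\phi^2\tau^2}{8}\sum_Cn^\pm_C(\tau).$$

The function $\Theta$ is $\tau$-Lipschitz. By (6) and (11), the right side of (7) is at most $\tau\big(TZ(v')+24\delta\,\mathrm{TV}(v')/\phi\big)$. Using (15), we obtain

$$2^\ell\,\tau\sum_Cn^\pm_C(\tau)\le O(T^2/\phi^3)\,(Z+J_j+\delta\,\mathrm{TV}).\tag{16}$$

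*All thresholds.* Let $E_C=\sum_\tau\tau\,\big(n^+_C(\tau)+n^-_C(\tau)\big)$, where $\tau$ ranges over all integer powers of two. We claim that

$$\sum_{o\in C}|v'(o)|\le50E_C.\tag{17}$$

By symmetry, assume that $v'\ge0$ on at least half the ports of $C$. Then $n^-_C(\tau)$ is the number of ports with $-v'\ge2\tau$. For $t>0$, the powers of two that are at most $t/2$ sum to at least $t/2$. So the negative part of $v'$ sums to at most $2E_C$.

Because $v'$ sums to zero on $S_C$, its positive part sums to at most $2E_C$ on $S_C$. Put $\tau_0=8E_C/\operatorname{vol}C$. At most $\operatorname{vol}C/4$ sample ports have $v'>\tau_0$, so at least $\operatorname{vol}C/4$ ports have $v'\le\tau_0$. For $\tau\ge\tau_0$, it follows that $n_C^+(\tau)$ is at least a quarter of the number of ports with $v'\ge2\tau$.

Each value $t>4\tau_0$ has a power of two $\tau$ with $\tau_0\le t/4<\tau\le t/2$. Hence the values above $4\tau_0$ sum to at most $16E_C$. The other positive values sum to at most $4\tau_0\operatorname{vol}C=32E_C$. This proves (17).

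Let $E=\sum_C\sum_{o\in C}|v'(o)|$, and sum (17) over $C$. Thresholds $\tau>E$ contribute nothing. Since the total volume is at most $4m$, thresholds $\tau\le E/(1600m)$ contribute at most $E/2$ to the right side. Only $O(\log m)$ thresholds remain, and (16) bounds each. Thus

$$2^\ell E\le O(T^2\phi^{-3}\log m)\,(Z+J_j+\delta\,\mathrm{TV}).$$

Summing over the $O(L)$ levels proves the lemma. □

**Proof of Theorem 2.** Lemmas 5 and 6 give

$$W_j\le\Gamma\,(Z+q\delta\,\mathrm{TV}+W_{j+1}).$$

Since $W_H=0$, we have $W_0\le(2\Gamma)^H(Z+q\delta\,\mathrm{TV})$. By Lemma 4, $\mathrm{TV}\le(\kappa/2)(Z+q\delta\,\mathrm{TV})$. As $\kappa q\delta\le1$, it follows that $\mathrm{TV}\le\kappa Z$. □

### 3.5. Extracting a solution

**Lemma 7.** *If a trial reaches line 4 with a live copy of the return action, a solution graph of cost at most $F+2\varepsilon$ can be found in $m^{1+o(1)}(L/\delta)^{O(1)}$ operations.*

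**Proof.** Keep the capacities and clusters fixed. We repair the flow, bound its cost, and round it to a solution graph.

*Repair.* Suppose the current flow has residual $r\ne0$ with $\|r\|_*\le\delta$. Put $\omega=24\kappa\|r\|_*/\phi$. By (11) and Theorem 2, $|\langle r,v\rangle|\le\omega Z(v)$ for every $v$.

Let $\psi_0(z)=z^2/2$ for $|z|\le1$, and $\psi_0(z)=|z|-1/2$ otherwise. The potential

$$\sum_a\psi_0\big(u_a(Av)_a\big)-\langle r,v\rangle/\omega$$

is zero at $v=0$ and is never below $-m/2$. Starting from $v=0$, take steps on this potential until none is available. The estimate (9) applies, so the steps have total volume at most $8m/\delta^2$.

Now put $\Delta_a=u_a\psi_0'(u_a(Av)_a)$. We have $|\Delta_a|\le u_a$ and $\|A^T\Delta-r/\omega\|_*\le\delta$. Subtracting $\omega\Delta$ from the flow leaves a residual of norm at most $\omega\delta\le\|r\|_*/4$.

Repeat this procedure. The first value of $\omega$ is at most $1/(4T)$, and each later value is smaller by a factor of at least four. The total change to action $a$ is thus at most $u_a/(2T)\le x_a/2$. The flows converge geometrically to a circulation $\hat x$ with

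$$x_a/2\le\hat x_a\le3x_a/2.$$

After $O(L)$ repetitions we know $\hat x$ to any prescribed relative accuracy $2^{-O(L)}$.

*Cost.* Since $A^T\hat x=0$, we have $\lambda c^T\hat x=-\sum_a(\hat x_a/u_a)z_a$. For $z\le0$ we have $|z|\psi'(z)\le1/4$ and $\psi(z)\le1$. For $z\ge0$ we have $z\psi'(z)\ge\psi(z)-1$. Hence

$$\lambda c^T\hat x\le\tfrac38m-\tfrac12(\Phi-m)_+ .$$

Let $X$ be the total of $\hat x$ on the return actions. By (6), $X\ge2^{-L}/(2T)$. The trial stopped because $\Phi\ge2m$ or $\lambda\ge2^{L+1}Tm/\varepsilon$. In either case $c^T\hat x\le\varepsilon X$. The actions other than the return actions therefore carry a total cost of at most $(F+\varepsilon)X$.

Consider the component of the live graph that contains $g$. It is closed and strongly connected, because $\hat x$ is a positive circulation. On this component, choose each action with probability proportional to $\hat x_a$. The stationary action frequencies of this randomized policy are proportional to $\hat x$. Its expected cost from $s$ to $g$ is thus at most $F+\varepsilon$.

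*Rounding.* Every arc of this chain has stationary frequency at least $2^{-O(L)}$. The expected time to go from the head of an arc to its tail is at most the reciprocal of that frequency. Summing along a path from $g$ shows that the expected time to reach $g$ is $2^{O(L)}$ from every state.

Consequently, errors of size $2^{-O(L)}$ in $\hat x$, with a large enough constant, have a negligible effect on the policy's values. Fact B gives a function $V\ge0$, with $V(g)=0$, that is within $\xi$ of those values, for any prescribed $\xi=2^{-O(L)}$.

At each nongoal state $i$ of the component, choose a live action that minimizes $c_a+\sum_{e\in a}p_eV(\text{head of }e)$. The minimum is at most the average under the randomized policy, which is at most $V(i)+2\xi$. Since $c_a\ge\nu$, the chosen action satisfies

$$(1-2\xi/\nu)\,c_a\le(AV)_a.$$

Summing along a trajectory bounds the expected total cost from any state $i$ by $V(i)/(1-2\xi/\nu)$. Costs are at least $\nu$, so the goal is reached with probability one. For a suitable $\xi$, the cost from $s$ is at most $F+2\varepsilon$. Undoing the preprocessing gives a solution graph of the original problem at no greater cost. □

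It remains to protect $K$ from being dropped.

**Table 3.** HALVE

> 1. Perform a binary search on $F\in[0,\,k2^{L+b+1}]$ until the interval has length at most $\varepsilon$. A successful test lowers the upper end, and a failed test raises the lower end.
> 2. To test $F$, start with one copy of each action and run up to $R$ trials, stopping at the first success. After a failed trial, restore all actions, and double the number of copies of each action all of whose copies were dropped.
> 3. Return the solution obtained by testing the final upper end.

**Proof of Theorem 1.** By Lemma 3, a failed trial increases the number of copies by a factor of at most $1+1/R$. During a test, this number therefore stays below $3m_0$.

Suppose $F\ge F^*$. By Lemma 2, a trial can fail only if all copies of some action of $K$ are dropped. If all $R$ trials failed, some action of $K$ would be doubled at least $R/k\ge\log_2(4m_0)$ times. It would then have at least $4m_0$ copies, which is impossible. So every test with $F\ge F^*$ succeeds.

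The final upper end is thus at most $F^*+\varepsilon$, and we keep the solution from its successful test. By Lemma 7, that solution costs at most $F^*+3\varepsilon$. This exceeds the original cost of $K$ by at most $4\varepsilon=2^{-b}$.

There are $O(L^2)$ trials. For fixed $H$, we have

$$Q=O(m^{1/H}),\qquad q=O\big((QL)^{O(1)}\big),\qquad 1/\delta=q\,(\gamma L)^{O(H)}.$$

By Lemmas 3 and 7, the total number of operations is $N^{1+O(1/H)+o(1)}L^{O(H)}$. Taking $H$ to be a sufficiently large multiple of $1/\eta$ gives the stated bound.

Randomness enters only through Facts A and B. They are used polynomially many times, so all uses succeed with high probability. □

## 4. Extensions

### 4.1. Cost revision in LAO\*

LAO\* alternates between expanding tip states and solving the explicit graph. In that graph, an unexpanded tip $i$ acts as an exit to the goal with cost $h(i)$. We can use HALVE for this step.

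**Theorem 3.** *Suppose a finite problem satisfies condition 1 of Theorem 1 and has an optimal solution graph of size at most a given $k$. Let $h$ be admissible, with values in $[0,2^b]$. Run LAO\* with HALVE as its cost revision step, expanding any tip of the partial solution that HALVE returns. Provided no randomized call fails:*

1. *each cost revision takes $O_\eta\big(M^{1+\eta}(2kb)^{O(1/\eta)}\big)$ operations, where $M$ is the number of arcs and tips in the explicit graph;*
2. *every expanded state is a tip of a partial solution graph of cost at most $f^*(s)+2^{-b}$;*
3. *the search ends with a solution graph of cost at most $f^*(s)+2^{-b}$.*

**Proof.** Cut off the small optimal solution at the current tips. Each tip that is reached trades an action with at least one arc for a single exit arc, so the size remains at most $k$. By admissibility, the cost is at most $f^*(s)$. Theorem 1, applied to the explicit graph, gives the first two claims.

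Every iteration but the last expands a new state, so the search ends. The last partial solution has no unexpanded tips, and its estimated cost is its true cost. □

The second claim is the condition that Hansen and Zilberstein use to define the worst-case set of expanded states [16, Section 4.4], relaxed by $2^{-b}$.

### 4.2. Discounting and envelopes

A discount factor $\beta$ is equivalent to a transition to the goal with probability $1-\beta$ after every action. This at most doubles the size of a solution graph. Theorem 1 therefore applies to discounted problems, with time polynomial in $\log(1/(1-\beta))$.

When every action has a small chance of many outcomes, there may be no small solution graph. One then often plans within an envelope and uses a default policy outside it [12]. Suppose the default policy's cost from each state has a known upper bound in $[0,2^b]$. We can add an exit action with that cost at each state. HALVE then matches the best envelope with at most $k$ arcs, counting its exit arcs and charging them these bounds.

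### 4.3. Exact values

Suppose that all probabilities and costs are multiples of $2^{-b}$, and that an optimal solution has size at most $k$. Let $P$ be its transition matrix on nongoal states. Then $f^*(s)$ is a fraction whose denominator divides $\det(2^b(I-P))$, which is at most $2^{kb}$.

Run HALVE with $b$ replaced by $2kb+3$. The binary search locates $f^*(s)$ in an interval of length at most $2^{-2kb-3}$, and continued fractions recover it exactly. The bound of Theorem 1 keeps its form.

## 5. Performance

Table 4 compares the bounds for a discounted problem with $n$ states, in which each state has a bounded number of actions and each action has a bounded number of outcomes. We assume that an optimal solution has size at most $k$.

**Table 4.** Operation counts, omitting factors polynomial in $b$ and $\log n$

| Method | Bound |
|---|---|
| Value iteration | $n/(1-\beta)$ |
| Enumeration of small solutions | $n+2^{O(k)}$ |
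| Interior point methods [11,21] | matrix multiplication time, at least $n^2$ |
| HALVE, for any fixed $\eta>0$ | $n^{1+\eta}k^{O(1/\eta)}$ |

For example, take $k=\log^2n$ and $1-\beta=n^{-10}$. The first three bounds are all at least quadratic, while HALVE has exponent arbitrarily close to one. More generally, if $kb\le N^c$ for a small constant $c$, the choice $\eta=\sqrt c$ gives $N^{1+O(\sqrt c)}$ operations.

*Why the output may be large.* Deciding whether a solution graph of size at most $k$ exists is NP-hard. Given a set-cover instance, let the start action choose an element at random, let each element choose a set that contains it, and let each set lead to the goal. The size of a solution is twice the number of elements plus the number of sets used. So, unless NP has randomized polynomial-time algorithms, Theorem 1 cannot also promise an output of size at most $k$.

*Limits.* The bound $k$ must be supplied, and HALVE does not certify that no larger solution is better. It reads the whole graph it is given, so avoiding irrelevant states remains the task of the heuristic. Theorem 3 bounds each cost revision and does not reduce their number. The exponents are large, we have not tried to optimize them, and we make no claim about practical speed.

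## 6. Conclusion

LAO\* was motivated by large Markov decision problems whose solutions are small. We have shown that, for problems with nonnegative costs and $b$-bit numerical range, a solution with $k$ arcs can be matched using $N^\eta(2kb)^{O(1/\eta)}$ operations per arc. This holds even when its loops run for exponentially many steps.

Two questions remain open. The first is whether the factor $N^\eta$ can be replaced by a polylogarithm. The second is whether the work can be shared across expansions, so that the entire search takes time almost linear in the final explicit graph.
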